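# Common Correlated Effects Estimation Does Not Break Down in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The common correlated effects (CCE) estimator is believed to fail once the number of covariates $p$ reaches the time series length $T$, because its projection matrix is then zero. We show that this singularity is removable. The continued estimator weights the data by the inverse Gram matrix of the cross-sectional averages. It does not use the number of factors, and it is numerically invariant under every invertible linear transformation of the time axis. Combined with the lasso, it attains the oracle rate and gives normal inference at rate $\sqrt{nT}$ with no restriction on $T/n$. The factors may have any strength, their number may grow, and the common serial covariance is unrestricted, unit roots included. In a Gaussian model, we derive the bias and variance of CCE on both sides of $p=T$. The incidental parameter bias has order $1/(n\min\{p,T\})$ and the variance shows double descent. Finally, we prove that many covariates are needed. With unrestricted serial covariance, the minimax rate for a slope is $(n\min\{T,np\})^{-1/2}$. An oracle who knows the factors and the serial covariance can be matched if and only if $T=o(np)$.

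## 1 Introduction

Many panel data sets contain more covariates than time periods. The asset pricing study in Rücker, Vogt, Linton and Walsh (2025), henceforth RVLW, has $p=90$ firm characteristics and $T=60$ months. A standard model for such data is
$$Y_{it}=\beta^\top X_{it}+\gamma_i^\top F_t+\varepsilon_{it},\qquad X_{it}=\Gamma_iF_t+Z_{it},$$
with $n$ units and $K$ unobserved factors $F_t$.

The CCE estimator of Pesaran (2006) removes the factors by projecting each time series off the columns of $\bar X$, the $T\times p$ matrix of cross-sectional averages. For $p\ge T$ these columns span $\mathbb R^T$ and nothing is left. RVLW conclude that CCE collapses in high dimensions and has no simple repair. They replace the averages by their leading principal components. This gives up a valued feature of CCE, since $K$ must now be estimated. Their distribution theory also needs strong factors, fixed $K$, i.i.d. errors and $T/n\to0$.

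We show that the collapse affects the projection matrix but not the estimator. For $p\ge T$ the estimator has the form $0/0$, and its limit under a vanishing ridge penalty is weighted least squares with weight $(\bar X\bar X^\top)^{-1}$. We call this *ridgeless CCE*. It has guarantees that neither ordinary CCE nor the principal components version has.

1. **Estimation.** The lasso with this weight has squared error of order $(s\log p+K)/(nT)$, where $s$ is the sparsity of $\beta$. A factor brings $n+T$ incidental parameters into the model, yet adds only $1/(nT)$ to this bound (Theorem 4.1).
2. **Inference.** The desparsified estimator is asymptotically normal at rate $\sqrt{nT}$ if $s\log p+K=o(\sqrt{nT})$. There is no condition on $T/n$, on the factor paths, or on the common serial covariance (Theorem 4.2).
3. **Bias and variance.** In a Gaussian model we determine both for Pesaran's estimator, below and above $p=T$ (Theorem 4.3).
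4. **Optimality.** With unrestricted serial covariance, the best possible rate for a slope is $(n\min\{T,np\})^{-1/2}$. Adding irrelevant controls can therefore improve the minimax rate (Theorem 4.4).

We assume more than RVLW in two respects. Tails are sub-Gaussian, and the idiosyncratic parts of different covariates are only weakly dependent.

### Literature review

With fixed $p$, CCE has a bias of order $1/n$ (Westerlund and Urbain, 2015). Surplus averages are regarded as a source of trouble (Karabiyik et al., 2017) and are removed by regularization (Juodis, 2022). Juodis and Sarafidis (2022) avoid the bias by a moment estimator for a fixed number of factors. Kapetanios et al. (2011) allow unit roots in the factors, with stationary idiosyncratic terms.

In high dimensions, RVLW's approach has been extended to additive models by Rücker, Vogt and Linton (2026). Chen, Polselli and Clarke (2026) and Chen, Ma and Yu (2026) combine factor removal with machine learning. Zhu (2019) and Armstrong et al. (2022) show that robustness to weak factors costs precision when there is no rank condition, and Chen and Freeman (2026) use the covariates to reduce that cost.

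Several of our ingredients have precedents. The closest is spectral deconfounding for a single i.i.d. regression (Ćevid et al., 2020; Guo et al., 2022), which shrinks the singular values of the design. For $n=1$ our weight is the Puffer transformation of Jia and Rohe (2015). Applied unit by unit, that idea gives a confounding term of order $nK$. Applied to the averages, as here, it gives $K$.

Avarucci and Zaffaroni (2023) observe that generalized least squares (GLS) suppresses factors. Kiefer (1980) estimates an unrestricted serial covariance from residuals, which needs at least as many units as periods. Allen and Tibshirani (2012) learn the dependence between observations from many variables. Ridgeless methods are studied for prediction by Hastie et al. (2022) and Bunea et al. (2022), and for synthetic controls by Spiess et al. (2023). To our knowledge, the continuation of CCE and Theorems 4.1–4.4 are new.

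### Structure of the paper

Section 2 sets up the model and Section 3 defines the estimators. Section 4 states the results and Section 5 concludes. The proofs are in the technical appendices.

### Notation

We write $A_{(k)}$ for column $k$ of $A$ and $A_{(-k)}$ for $A$ without it. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\psi_{\min}$ is the smallest eigenvalue. The relation $A\preceq B$ means that $B-A$ is positive semi-definite. The letters $c,C$ denote positive constants, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. "W.h.p." means with probability tending to one.

## 2 Model framework

We observe $Y_i\in\mathbb R^T$ and $X_i\in\mathbb R^{T\times p}$ for $1\le i\le n$, where
$$Y_i=X_i\beta+h_i+\varepsilon_i,\qquad X_i=H_i+Z_i. \tag{2.1}$$
The terms $\varepsilon_i$ and $Z_i$ are idiosyncratic. The confounders $h_i$ and $H_i$ are unknown and non-random. The leading case is the interactive fixed effects model
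$$h_i=F\gamma_i,\qquad H_i=F\Gamma_i^\top,\qquad F\in\mathbb R^{T\times K}, \tag{2.2}$$
but Theorems 4.1 and 4.2 do not need a factor structure. Random factors and loadings that are independent of the idiosyncratic terms are covered by conditioning.

For inference on $\beta_j$ we use, as RVLW do, a nodewise equation
$$X_{i(j)}=X_{i(-j)}\theta+g_i+u_i, \tag{2.3}$$
where $g_i=H_{i(j)}-H_{i(-j)}\theta$ and $u_i=Z_{i(j)}-Z_{i(-j)}\theta$. Under (2.2), $g_i=F\nu_i$ for a loading vector $\nu_i$. The number $s\ge1$ bounds the number of non-zero entries of $\beta$ and, for inference, of $\theta$.

Limits are taken along arbitrary sequences of models in which the constants of the assumptions stay fixed. All results are therefore uniform over such models.

## 3 Estimation and inference

### 3.1 The singularity of the CCE estimator is removable

Let a dot denote deviations from the cross-sectional average, as in $\dot X_i=X_i-\bar X$. For a $T\times T$ weight $W$, define
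$$\hat\beta_{\rm LS}(W)=\Big(\sum_i\dot X_i^\top W\dot X_i\Big)^{-1}\sum_i\dot X_i^\top W\dot Y_i .$$
The pooled CCE estimator based on the covariate averages is $\hat\beta_{\rm LS}(\bar\Pi)$, where $\bar\Pi$ projects off the columns of $\bar X$. The centring has no effect on it, because $\bar\Pi\bar X=0$.

Now replace the projection by its ridge version
$$\Pi_\mu=I-\bar X(\bar X^\top\bar X+\mu I)^{-1}\bar X^\top=\mu(\bar X\bar X^\top+\mu I)^{-1}.$$
As $\mu\downarrow0$, $\Pi_\mu$ tends to $\bar\Pi$. If $\bar X$ has rank $T$ this limit is zero, but $\Pi_\mu/\mu$ tends to $(\bar X\bar X^\top)^{-1}$. The estimator does not depend on the scale of its weight. Hence
$$\hat\beta_{\rm CCE}:=\lim_{\mu\downarrow0}\hat\beta_{\rm LS}(\Pi_\mu)=\begin{cases}\hat\beta_{\rm LS}(\bar\Pi)&\text{if }\operatorname{rank}\bar X<T,\\ \hat\beta_{\rm LS}\big((\bar X\bar X^\top)^{-1}\big)&\text{if }\operatorname{rank}\bar X=T,\end{cases} \tag{3.1}$$
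whenever the right-hand side is defined.

In the second case, the regression $\dot Y_i=\dot X_ib+\bar Xc_i$ can be fitted perfectly for every $b$. The estimator picks the $b$ that needs the smallest $\sum_i\|c_i\|^2$.

### 3.2 Definition of the ridgeless CCE lasso

**Step 1: The weight.** The weight is built from $q$ of the covariates. For estimation we use all of them, so $q=p$. For inference on $\beta_j$ we leave out column $j$, so $q=p-1$. With $\bar X$ and $X_i$ restricted to these columns, put
$$W=(PP^\top)^{-1},\qquad P=\sqrt{n/q}\,\bar X .$$
This is the *ridgeless weight*. To cover values of $p$ near or below $T$, we also use an *augmented weight*, defined in the same way from
$$P=\Big(\sqrt{\tfrac{\alpha n}{q+T}}\,\bar X,\ \tfrac{X_1}{\sqrt{nq}},\ \dots,\ \tfrac{X_n}{\sqrt{nq}}\Big),\qquad \alpha=\Big(\frac{q+T}{q\sqrt{nT}}\Big)^{1/2}.$$
Neither weight has a free parameter. For stacked series $v=(v_i)$ and $w=(w_i)$, write $\langle v,w\rangle=\sum_iv_i^\top Ww_i$ and $|v|^2=\langle v,v\rangle$.

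**Step 2: Estimation of $\beta$.** Compute
$$\hat\beta\in\arg\min_b\Big\{\frac{|Y-Xb|^2}{nT}+\lambda\|b\|_1\Big\}.$$

### 3.3 The desparsified estimator

We use the construction of van de Geer et al. (2014) in the inner product $\langle\cdot,\cdot\rangle$.

**Step 1: Nodewise regression.** Let $\hat\theta$ minimize $|X_{(j)}-X_{(-j)}\vartheta|^2/(nT)+\lambda\|\vartheta\|_1$, and put $\Delta=X_{(j)}-X_{(-j)}\hat\theta$.

**Step 2: Bias correction.** Set
$$\tilde b_j=\hat\beta_j+\frac{\langle\Delta,Y-X\hat\beta\rangle}{\langle\Delta,X_{(j)}\rangle}.$$

**Step 3: Standard error.** With $\hat\varepsilon=Y-X_{(j)}\tilde b_j-X_{(-j)}\hat\beta_{-j}$, set
$$\widehat{\rm se}=\frac{\{\sum_i(\Delta_i^\top W\hat\varepsilon_i)^2\}^{1/2}}{\langle\Delta,X_{(j)}\rangle}.$$

### 3.4 Invariance and heuristic idea

Replace $(Y_i,X_i)$ by $(AY_i,AX_i)$, where $A$ is any invertible $T\times T$ matrix. Then $W$ becomes $A^{-\top}WA^{-1}$, and all inner products stay the same. So $\hat\beta$, $\tilde b_j$, $\widehat{\rm se}$ and the second case of (3.1) are *numerically invariant*. Levels, first differences (keeping the first observation) and fractional differences all give the same answer. Ordinary CCE and principal components do not have this property.

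To see why the factors disappear, suppose that the columns of $Z_i$ have covariance $\Omega$ and that the averaged loadings satisfy $\bar\Gamma^\top\bar\Gamma/p=I$. For large $p$,
$$\frac np\bar X\bar X^\top\approx\Omega+nFF^\top .$$
Averaging has amplified the factors by $n$ relative to the noise. Ridgeless CCE is thus approximately GLS for this amplified covariance, and
$$F^\top(\Omega+nFF^\top)^{-1}F\preceq I/n$$
for every $F$ and $\Omega$. Summed over all units, the weighted confounder has squared norm of order at most $K$, whereas that of the noise has order $nT$.

## 4 Theoretical results

### 4.1 Assumptions

Let $M$ be the matrix $P$ with each $X_i$ replaced by $H_i$. With $\Omega$ from (M1) below, define the non-random quantities
$$V=(\Omega+MM^\top)^{-1},\qquad R_h=\sum_ih_i^\top Vh_i,\qquad R_g=\sum_ig_i^\top Vg_i .$$
The numbers $R_h$ and $R_g$ measure the confounding that the weight leaves in the whole panel.

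- **(M1)** For some positive definite $\Omega$, $\operatorname{vec}(\Omega^{-1/2}Z_i)=A_i\xi_i$ with non-random $A_i$ and $cI\preceq A_iA_i^\top\preceq CI$. The entries of $\xi_1,\dots,\xi_n$ are independent, with mean zero, variance one and sub-Gaussian norm at most $C$.
- **(M2)** Given $Z=(Z_1,\dots,Z_n)$, the $\varepsilon_i$ are independent, and $\mathbb E[\exp(v^\top\Omega^{-1/2}\varepsilon_i)\mid Z]\le\exp(C\|v\|^2)$ for all $v$.
- **(M3)** $\operatorname{tr}(V\Omega)\ge cT$ and $\max_k\sum_iH_{i(k)}^\top VH_{i(k)}\le CnT$.
- **(D)** $p\to\infty$. Moreover, $q\ge C_0T$ for the ridgeless weight and $nq\ge C_0T$ for the augmented weight. The constant $C_0$ depends only on those in (M1). If the $\xi_i$ are Gaussian, any $C_0>1$ will do.

The matrix $\Omega$ is unknown and unrestricted. Condition (M1) says that the covariates are weakly dependent, over time and among each other, after a common filter. The remaining dependence may differ across units and covariates. For instance, the series may share an unknown order of integration and have their own short-run dynamics.

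Condition (M2) allows conditional heteroskedasticity and errors that are less persistent than the covariates. The first part of (M3) says that the common components do not exhaust the time dimension.

For inference we add two conditions.

- **(M4)** $u_i$ is independent of $Z_{i(-j)}$.
- **(M5)** $\operatorname{Var}(\varepsilon_i\mid Z)\succeq\Theta$ for all $i$, where $\Theta\succeq0$ is non-random and $\operatorname{tr}(V\Theta)\ge cT$.

By (M3), the choice $\Theta=c\Omega$ is admissible.

In the factor model, (M3) follows from the usual rank condition. Let $\Gamma_{i,k}$ be row $k$ of $\Gamma_i$, and let $\bar\Gamma$ be the $q\times K$ matrix of averaged loadings.

- **(F)** Model (2.2) holds with $K\le(1-c)T$ and $\psi_{\min}(\bar\Gamma^\top\bar\Gamma)\ge cq$. The averages over $i$ of $\|\gamma_i\|^2$, $\|\nu_i\|^2$ and each $\|\Gamma_{i,k}\|^2$ are at most $CK$.

Condition (F) does not restrict the matrix $F$. The factors may be strong, weak, zero or trending.

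**Lemma 4.1.** *Let (F) and (D) hold. For the ridgeless weight, (M3) holds and $R_h+R_g\lesssim K$. For the augmented weight and fixed $K$, (M3) holds and $R_h+R_g\lesssim\alpha\sqrt{nT}$.*

*Proof.* As $M$ has rank at most $K$, $\operatorname{tr}(V\Omega)\ge T-K$. The matrix $M$ contains the block $tF\bar\Gamma^\top$, with $t^2=n/q$ or $t^2=\alpha n/(q+T)$. Apply $B^\top(\Omega+BB^\top)^{-1}B\preceq I$ to $B=tF(\bar\Gamma^\top\bar\Gamma)^{1/2}$. This gives $F^\top VF\preceq t^{-2}(\bar\Gamma^\top\bar\Gamma)^{-1}$. The remaining claims follow by summing over $i$, since $\alpha$ is bounded under (D). ∎

### 4.2 Convergence rate

The basis of the theory is that $W$ is equivalent to $V$ in every direction, although it need not estimate $V$ consistently.

**Proposition 4.1.** *Under (M1) and (D), $cV\preceq W\preceq CV$ w.h.p., with constants that depend neither on $\Omega$ nor on the $H_i$.*

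From now on, $\lambda=C_\lambda\sqrt{\log p/(nT)}$ with $C_\lambda$ a sufficiently large constant.

**Theorem 4.1 (Convergence rate).** *Let (M1)–(M3) and (D) hold, and let $s\log p+R_h=o(\sqrt{nT\log p})$. Then w.h.p.*
$$\|\hat\beta-\beta\|^2\lesssim\frac{s\log p+R_h}{nT},\qquad\|\hat\beta-\beta\|_1\lesssim\frac{s\log p+R_h}{\sqrt{nT\log p}}.$$

**Remark 4.1.** Under (F) with $K\lesssim s\log p$, the ridgeless estimator has the $\ell_1$-rate $s\sqrt{\log p/(nT)}$. Either $n$ or $T$ may be fixed. Its $\ell_2$-rate is minimax for $s\le p^{1-c}$ even in the model without factors (Raskutti et al., 2011). The large-$T$ rate in RVLW is $s/\min\{n,\sqrt{nT}\}$ up to logarithms, which stops improving once $T>n$.

**Remark 4.2.** Low rank is not essential. If $h_i=\bar Ha_i$, then $R_h\le(q/n)\sum_i\|a_i\|^2$ for the ridgeless weight, whatever the rank of $\bar H$. Subject to (M3), this covers nonlinear factor models in which the confounder is a combination of the mean covariate paths.

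### 4.3 Limit distribution of the desparsified estimator

**Theorem 4.2 (Asymptotic normality).** *Let (M1)–(M5) and (D) hold, let $n\to\infty$, and let*
$$s\log p+R_h+R_g=o(\sqrt{nT}).$$
*Then $\sqrt{nT}\,\widehat{\rm se}$ and its reciprocal are $O_p(1)$, and*
$$\frac{\tilde b_j-\beta_j}{\widehat{\rm se}}\xrightarrow{d}N(0,1).$$

**Remark 4.3.** Under (F), the condition for the ridgeless weight is $s\log p+K=o(\sqrt{nT})$. The length $T$ may be fixed or much larger than $n$. If $T=o(n)$, the number of factors may be proportional to $T$.

**Remark 4.4.** The estimator can outperform the oracle that uses the true projection $\Pi$ off the factors. Let $u_i$ and $\varepsilon_i$ be independent Gaussian random walks and let $K$ be fixed. The $k$-th eigenvalue of $\Omega$ then has order $T^2/k^2$. The asymptotic variance $\operatorname{tr}\{(\Pi\Omega)^2\}/[n\{\operatorname{tr}(\Pi\Omega)\}^2]$ of that oracle therefore has order $1/n$. Ours has order $1/(nT)$, and we do not need to know that there is a unit root.

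RVLW point out that (2.3) is implausible for polynomials and interactions. When $q$ is large relative to $T$, the regressors need no structure for the confounding to be negligible.

**Proposition 4.2.** *Let (M1) and (F) hold with $K$ fixed. Suppose that $q/T\to\infty$ and $n\,\psi_{\min}(F^\top\Omega^{-1}F)\to\infty$. Then the ridgeless weight satisfies $\sum_i\|\Omega^{1/2}WF\gamma_i\|^2=o_p(1)$.*

**Remark 4.5.** Take $\Omega=I$ and $\operatorname{Var}(\varepsilon_i\mid Z)\succeq cI$. Let the regressors in the outcome equation be arbitrary functions $\Phi_i$ of the covariates, with $\sum_i\Phi_i^\top\Pi\Phi_i\succeq c\sum_i\Phi_i^\top\Phi_i\succ0$. A linear contrast of the weighted least squares estimator has error $\sum_iw_i^\top W(F\gamma_i+\varepsilon_i)$, where $w_i=\Phi_ia$ for some $a$. Since $W\succeq c\Pi$ w.h.p., its conditional variance is at least $c\sum_i\|w_i\|^2$. By Proposition 4.2, its squared bias is $o_p(1)\sum_i\|w_i\|^2$. This holds for all contrasts at once.

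### 4.4 The CCE estimator on both sides of $p=T$

For sharp constants we turn to a Gaussian model.

- **(G)** Condition (F) holds with $K$ fixed. The rows of $\Omega^{-1/2}(Z_i,\varepsilon_i)$ are i.i.d. $N(0,\operatorname{diag}(\Lambda,\sigma_\varepsilon^2))$ across $i$ and $t$. The eigenvalues of $\Lambda$ and $\sigma_\varepsilon^2$ lie in $[c,C]$, where $c\le1\le C$. The vector $\theta$ is the population regression coefficient of $Z_{it,j}$ on $Z_{it,-j}$.

Put $\sigma_u^2=1/(\Lambda^{-1})_{jj}$. Let $\kappa=0$ if $p<T$. If $p>T$, let $\kappa>0$ solve $\operatorname{tr}\{\Lambda(\Lambda+\kappa I)^{-1}\}=T$. Define
$$T_{\rm eff}=T-\operatorname{tr}\{\Lambda^2(\Lambda+\kappa I)^{-2}\},\qquad V_\kappa=\Big\{\Omega+\frac nTF\bar\Gamma^\top(\Lambda+\kappa I)^{-1}\bar\Gamma F^\top\Big\}^{-1}.$$
The next result concerns the estimator (3.1) itself and needs no sparsity.

**Theorem 4.3 (Bias and variance of CCE).** *Let (G) hold with $q=p$. Let $n,T\to\infty$, $p=o(nT)$ and $|p/T-1|\ge\delta$ for a fixed $\delta>0$. If $p<T$, assume $\Omega=I$. Then*
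$$\hat\beta_{{\rm CCE},j}-\beta_j=B+\frac{\sigma_\varepsilon}{\sigma_u\sqrt{nT_{\rm eff}}}\,\zeta+o_p\Big(\frac1{n\min\{p,T\}}\Big),$$
*where $\zeta\xrightarrow{d}N(0,1)$ and*
$$B=\frac1{\sigma_u^2nT}\sum_i\dot\nu_i^\top F^\top V_\kappa F\dot\gamma_i=O\Big(\frac1{n\min\{p,T\}}\Big).$$

**Remark 4.6.** For $\Lambda=I$ and strong factors, the formulas become
$$T_{\rm eff}=T\Big(1-\frac{\min\{p,T\}}{\max\{p,T\}}\Big),\qquad B=\frac{n^{-1}\sum_i\dot\nu_i^\top(\bar\Gamma^\top\bar\Gamma/p)^{-1}\dot\gamma_i+o(1)}{n\min\{p,T\}}.$$
The variance rises as $p$ approaches $T$, in line with the deterioration in RVLW's simulations. It then falls back to the oracle value. If the numerator of $B$ stays away from zero, CCE is asymptotically centred if and only if $T=o(np^2)$. For fixed $p$ this is the familiar condition $T/n\to0$. For $p>T$ it always holds.

### 4.5 Efficiency and the need for many covariates

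Under (G), GLS with known $F$ and $\Omega$ has asymptotic variance $\sigma_\varepsilon^2/(\sigma_u^2nT)$. We now determine when this precision can be reached without that knowledge.

**Theorem 4.4 (Minimax rate and efficiency).** *Consider the models satisfying (G), with $F$ and $\Omega$ unrestricted. Let $n,T,p\to\infty$, put $T_*=\min\{T,\lfloor n(p-1)/2\rfloor\}$, and let $s\log p=o(\sqrt{nT_*})$.*

*(a) Compute $\tilde b_j$ from the first $T_*$ periods with the augmented weight. Then the conclusions of Theorem 4.2 hold with $T_*$ in place of $T$. In particular,*
$$\tilde b_j-\beta_j=O_p\big((n\min\{T,np\})^{-1/2}\big).$$

*(b) If $T=o(np)$, then $(\sigma_u/\sigma_\varepsilon)\sqrt{nT}(\tilde b_j-\beta_j)\xrightarrow{d}N(0,1)$. The same holds for the ridgeless weight if $T=o(p)$.*

*(c) Put*
$$v_*=\frac1{nT}+\frac1{n^2(p+1)}.$$
*For every estimator $\hat b$, every $L>0$ and all $n,T,p$,*
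$$\sup\ \mathbb E\min\Big\{\frac{(\hat b-\beta_j)^2}{v_*},\,4L^2\Big\}\ge\frac1{1+\pi^2/L^2}.$$
*The supremum is over $\beta_j$ and $\Omega$ in the submodel $F=0$, $\Lambda=I$, $\sigma_\varepsilon=1$, $\beta_{-j}=0$.*

**Remark 4.7.** By (c), no estimator has error $o_p(\sqrt{v_*})$ uniformly, so the rate in (a) is minimax. Letting $L\to\infty$ shows that no uniformly asymptotically normal estimator has asymptotic variance below $v_*$. The oracle variance is therefore attainable if and only if $T=o(np)$.

In a long panel with fixed $p$, no method converges faster than $1/n$. With $p\gtrsim T/n$ covariates the rate is $1/\sqrt{nT}$, even if all the additional covariates have coefficient zero.

## 5 Concluding remarks

For CCE, the point $p=T$ is an interpolation peak. Beyond it, the noise in the cross-sectional averages acts as a ridge penalty that is adapted to the serial covariance. This removes the need to count the factors, to assume that they are strong, or to decide how often to difference the data.

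Three questions remain open.

- Theorem 4.3 excludes the window $p/T\to1$. Our guarantees there are for the augmented weight only.
- The sharp constants are proved only under Gaussianity, and efficiency requires the errors and covariates to share the serial covariance $\Omega$.
- Condition (M2) imposes strict exogeneity, so lagged outcomes are not covered.

# Technical Appendices

By the invariance in Section 3.4, we may multiply all series by $\Omega^{-1/2}$. This leaves $R_h$, $R_g$ and the quantities in (M3) and (M5) unchanged. We therefore take $\Omega=I$, except in the proof of Theorem 4.4(c). Then $V\preceq I$. We write $m=nT$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For $\xi$ as in (M1) and a non-random matrix $D$,
$$\mathbb P\big(|\xi^\top D\xi-\mathbb E\,\xi^\top D\xi|>x\big)\le2\exp\big(-c\min\{x^2/\|D\|_F^2,\ x/\|D\|\}\big).$$

## Appendix A: Proof of Proposition 4.1 and Theorem 4.1

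### Step 1: Singular values under an arbitrary shift

**Lemma A.1.** *Let $G$ be an $a\times b$ matrix with $\operatorname{vec}G=A\xi$, where $A$ and $\xi$ are as in (M1). Let $D$ be a non-random $a\times b$ matrix, and let $b\to\infty$. Then w.h.p.:*

*(i) $\|G\|^2\lesssim a+b$.*

*(ii) If $b\ge C_0a$, then $(D+G)(D+G)^\top\succeq c'bI$ for a constant $c'>0$. For Gaussian $\xi$, any $C_0>1$ is admissible.*

*Proof.* For unit vectors $x$ and $y$, the variable $x^\top Gy$ has bounded sub-Gaussian norm. A union bound over $1/4$-nets of sizes at most $9^a$ and $9^b$ gives (i).

For (ii), take $C_0\ge2$ and let $Q$ be the projection onto the kernel of $D$. It has rank at least $b/2$, and $(D+G)(D+G)^\top\succeq GQG^\top$. For a unit vector $x$,
$$x^\top GQG^\top x=\xi^\top A^\top(Q\otimes xx^\top)A\xi .$$
This form has mean at least $cb/2$. Its matrix has spectral norm $O(1)$ and squared Frobenius norm $O(b)$. It thus deviates from its mean by more than $cb/8$ with probability at most $2e^{-c''b}$. For large $C_0$, a union bound over a $1/4$-net gives $\|GQG^\top-\mathbb EGQG^\top\|\le cb/4$ w.h.p. This proves (ii).

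In the Gaussian case, $G$ has the law of $G'+\sqrt c\,G''$, where $G''$ has i.i.d. standard normal entries and is independent of $G'$. The main theorem of Tikhomirov (2016) gives the following. For every $C_0>1$ there are $c_1,c_2>0$ such that, for large $b\ge C_0a$ and every non-random $D'$, the smallest singular value of $D'+G''$ exceeds $c_1\sqrt b$ with probability at least $1-e^{-c_2b}$. Apply this conditionally on $G'$. ∎

### Step 2: Proof of Proposition 4.1

Write $P=M+N$. Lemma A.1 applies to $\sqrt n\bar Z$ and to $(Z_1,\dots,Z_n)$, restricted to the $q$ columns in use. Under (D) it gives, for either weight, $NN^\top\preceq CI$ and $PP^\top\succeq cI$ w.h.p. On this event,
$$PP^\top\preceq2MM^\top+2NN^\top\preceq C'(I+MM^\top),$$
$$I+MM^\top\preceq I+2NN^\top+2PP^\top\preceq C'PP^\top .$$
Inverting both relations proves the proposition. ∎

### Step 3: Analysis of the weighted design

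**Lemma A.2.** *Under the conditions of Theorem 4.1, w.h.p. $\max_k|X_{(k)}|^2\lesssim m$ and*
$$|Xb|^2/m\ge c\|b\|^2-C\sqrt{\log p/m}\,\|b\|_1^2\quad\text{for all }b\in\mathbb R^p.$$

*Proof.* Put $\Sigma=m^{-1}\sum_iX_i^\top VX_i$. By (M1) and (M3), the diagonal of $\mathbb E\Sigma$ is bounded, and
$$b^\top(\mathbb E\Sigma)b\ge\frac1m\sum_i\operatorname{tr}\{(bb^\top\otimes V)A_iA_i^\top\}\ge c\|b\|^2 .$$

Each entry of $m(\Sigma-\mathbb E\Sigma)$ is a centred quadratic form in $\xi$ plus two linear forms. The matrix of the quadratic form has spectral norm $O(1)$ and squared Frobenius norm $O(m)$. The coefficient vectors of the linear forms have squared norm $O(m)$, by (M3) and $V^2\preceq V$.

Since $\log p=o(m)$, a union bound shows that all entries of $\Sigma-\mathbb E\Sigma$ are $O(\sqrt{\log p/m})$ w.h.p. Both claims thus hold with $V$ in place of $W$, and Proposition 4.1 transfers them to $W$. ∎

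### Step 4: Analysis of the lasso

Given $Z$, the variable $\langle X_{(k)},\varepsilon\rangle$ is sub-Gaussian with variance proxy $C\sum_i\|WX_{i(k)}\|^2$. This is $O(m)$ uniformly in $k$ w.h.p. For large $C_\lambda$ we therefore have $\max_k|\langle X_{(k)},\varepsilon\rangle|\le m\lambda/4$ w.h.p. Moreover, $|h|^2\lesssim R_h$ w.h.p. by Proposition 4.1.

Let $d=\hat\beta-\beta$ and let $S$ be the support of $\beta$. The definition of $\hat\beta$ gives
$$|Xd|^2/m\le2\langle h+\varepsilon,Xd\rangle/m+\lambda(2\|d_S\|_1-\|d\|_1).$$
Using $2\langle h,Xd\rangle\le|Xd|^2/2+2|h|^2$, we obtain
$$E:=|Xd|^2/m+\lambda\|d\|_1\le4\lambda\sqrt s\,\|d\|+4|h|^2/m .$$
By Lemma A.2,
$$\|d\|^2\lesssim E+\frac{E^2}\lambda\lesssim E+\lambda s\|d\|^2+\frac{R_h}{m}\cdot\frac{R_h}{m\lambda}.$$
Both $\lambda s$ and $R_h/(m\lambda)$ tend to zero. Hence $\|d\|^2\lesssim\lambda\sqrt s\|d\|+R_h/m$. It follows that w.h.p.
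$$m\|d\|^2+|Xd|^2+m\lambda\|d\|_1\lesssim s\log p+R_h. \tag{A.1}$$
This proves Theorem 4.1. ∎

## Appendix B: Proof of Theorem 4.2 and Proposition 4.2

Put $\rho=s\log p+R_h+R_g$, so that $\rho=o(\sqrt m)$. Let $\mathcal G$ be the $\sigma$-field generated by the $Z_{i(-j)}$. Then $W$ is $\mathcal G$-measurable and $u$ is independent of $\mathcal G$.

### Step 1: Analysis of the nodewise lasso

For a unit vector $x$, (M1) and (M4) give
$$c(1+\|\theta\|^2)\le\operatorname{Var}(x^\top u_i)\le\operatorname{Var}(x^\top Z_{i(j)})\le C .$$
So $\|\theta\|\lesssim1$, and $u_i$ is a linear image of $\xi_i$ with covariance between $cI$ and $CI$. By the Hanson–Wright inequality, any $\mathcal G$-measurable $D$ with $\|D\|=O_p(1)$ satisfies
$$\sum_iu_i^\top Du_i=\sum_i\operatorname{tr}\{D\operatorname{Var}(u_i)\}+O_p(\sqrt m). \tag{B.1}$$
In particular, $|u|^2\asymp m$ w.h.p.

Step 4 of Appendix A applies to (2.3) if we condition on $\mathcal G$ instead of $Z$. Write $\Delta=u+e$ with $e=g-X_{(-j)}(\hat\theta-\theta)$. Then w.h.p.
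$$|e|^2+m\lambda\|\hat\theta-\theta\|_1\lesssim\rho .$$

The optimality conditions of the lasso give $|\langle\Delta,X_{(k)}\rangle|\le m\lambda/2$ for $k\ne j$. Since $\lambda\|\hat\theta\|_1\lesssim\lambda\sqrt s+\rho/m\to0$ w.h.p.,
$$\langle\Delta,X_{(j)}\rangle=|\Delta|^2+\langle\Delta,X_{(-j)}\hat\theta\rangle=|u|^2+o_p(m). \tag{B.2}$$

### Step 2: Decomposition of the estimator

With $d=\hat\beta-\beta$,
$$\langle\Delta,X_{(j)}\rangle(\tilde b_j-\beta_j)=\langle u,\varepsilon\rangle+\langle e,\varepsilon\rangle+\langle u,h\rangle+\langle e,h\rangle-\langle\Delta,X_{(-j)}d_{-j}\rangle .$$
We bound the last four terms.

- Given $Z$, $\langle e,\varepsilon\rangle$ is centred with variance at most $C\|W\||e|^2=O_p(\rho)$.
- Given $\mathcal G$, $\langle u,h\rangle$ is centred with variance at most $C\|W\||h|^2=O_p(\rho)$.
- By the Cauchy–Schwarz inequality, $\langle e,h\rangle=O_p(\rho)$.
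- By (A.1), the last term is at most $m\lambda\|d\|_1/2=O_p(\rho)$ in absolute value.

Hence
$$\langle\Delta,X_{(j)}\rangle(\tilde b_j-\beta_j)=\langle u,\varepsilon\rangle+o_p(\sqrt m). \tag{B.3}$$

### Step 3: The limit distribution

Given $Z$, the variables $\eta_i=u_i^\top W\varepsilon_i$ are independent and centred. Let $v^2$ be the sum of their conditional variances. Then $v^2=O_p(m)$, and by (M5) and (B.1),
$$v^2\ge\sum_iu_i^\top W\Theta Wu_i\ge cn\operatorname{tr}(W\Theta W)-O_p(\sqrt m).$$
As $\Theta\preceq CI$ by (M2), we have $\operatorname{tr}(W\Theta W)\ge\{\operatorname{tr}(W\Theta)\}^2/\operatorname{tr}\Theta\ge cT$ w.h.p. So $v^2\ge cm$ w.h.p.

The conditional fourth moments of the $\eta_i$ sum to at most $C\|W\|^4\sum_i\|u_i\|^4=O_p(nT^2)=o_p(v^4)$. Lyapunov's theorem and Chebyshev's inequality, applied conditionally, give
$$\langle u,\varepsilon\rangle/v\xrightarrow{d}N(0,1),\qquad\sum_i\eta_i^2/v^2\xrightarrow{p}1. \tag{B.4}$$
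In particular, $\tilde b_j-\beta_j=O_p(m^{-1/2})$.

### Step 4: Consistency of the standard error

Write $\hat\varepsilon=\varepsilon+r$ with $r=h-X_{(j)}(\tilde b_j-\beta_j)-X_{(-j)}d_{-j}$. Since $|X_{(-j)}d_{-j}|\le|Xd|+\|d\||X_{(j)}|$, (A.1) gives $|r|^2=O_p(\rho)$. Now
$$\Delta_i^\top W\hat\varepsilon_i-\eta_i=e_i^\top W\varepsilon_i+e_i^\top Wr_i+u_i^\top Wr_i .$$
We show that each term on the right has a sum of squares over $i$ that is $o_p(m)$.

For the first term, conditioning on $Z$ gives $O_p(\rho)$. For the second, the sum is at most $|e|^2|r|^2=O_p(\rho^2)$. The third splits according to the three parts of $r$.

- Conditioning on $\mathcal G$ gives $\sum_i(u_i^\top Wh_i)^2=O_p(\rho)$.
- As $\max_i\|u_i\|^2\le(\sum_i\|u_i\|^4)^{1/2}=O_p(\sqrt nT)$, we have $(\tilde b_j-\beta_j)^2\sum_i(u_i^\top WX_{i(j)})^2=O_p(\sqrt nT)$.
- For $k\ne j$, the variable $\sum_i(u_i^\top WX_{i(k)})^2$ has, given $\mathcal G$, sub-exponential norm $O(m)$ uniformly in $k$ w.h.p. Its maximum over $k$ is thus $O_p(m\log p)$. Therefore $\sum_i(u_i^\top WX_{i(-j)}d_{-j})^2\le\|d\|_1^2\,O_p(m\log p)=O_p(\rho^2)$.

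Together with (B.2)–(B.4), this proves Theorem 4.2. ∎

### Step 5: Proof of Proposition 4.2

Write $P=\sqrt nFJ^\top+N$ with $J=\bar\Gamma/\sqrt q$. Put
$$U=J(J^\top J)^{-1},\qquad D=n^{-1/2}F(F^\top F)^{-1}(J^\top J)^{-1}.$$
Then $\sqrt nF=PU-NU$ and $U=P^\top D-N^\top D$. Hence
$$\sqrt n\,WF=D-WPN^\top D-WNU .$$
The norms $\|W\|$, $\|WP\|=\|W\|^{1/2}$ and $\|N\|$ are bounded w.h.p. Moreover, $\|D\|^2\lesssim1/\{n\psi_{\min}(F^\top F)\}$ and $\mathbb E\|NU\|_F^2\lesssim T/q$. So $n\|WF\|^2=o_p(1)$, and the claim follows from $\sum_i\|\gamma_i\|^2\lesssim n$. ∎

## Appendix C: Proof of Theorem 4.3

For positive semi-definite matrices, $A\simeq B$ means that $(1-\epsilon)B\preceq A\preceq(1+\epsilon)B$ for some $\epsilon=o_p(1)$.

### Step 1: A random matrix lemma

Results of the following type are known (Dereziński et al., 2020; Hastie et al., 2022). We prove the version we need, which allows $p/T\to\infty$.

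**Lemma C.1.** *Let $p\ge(1+\delta)T$ and $T\to\infty$. Let $N$ have $T-K$ independent $N(0,\Lambda)$ rows. Put $S=NN^\top$, $Q=I-N^\top S^{-1}N$ and $\tau_k=\operatorname{tr}S^{-k}$. Then*
$$\kappa\tau_1\xrightarrow{p}1,\qquad\frac{\tau_1^2}{\tau_2T_{\rm eff}}\xrightarrow{p}1,\qquad\sup_{\|a\|=\|b\|=1}\mathbb E\big[a^\top\{Q-\kappa(\Lambda+\kappa I)^{-1}\}b\big]^2\to0 .$$

*Proof.* The equation for $\kappa$ implies $\kappa\asymp p/T$.

A standard Gaussian $k\times p$ matrix $G$ with $p-k\ge4$ satisfies $\mathbb P(\|G^+\|\ge ex\sqrt p/(p-k+1))\le x^{-(p-k)}$ for $x\ge1$, where $G^+$ is the pseudo-inverse (Halko et al., 2011, Proposition 10.4). Hence $\mathbb E\|S^{-1}\|^l\lesssim p^{-l}$ for each fixed $l$. With Lemma A.1(i), this gives $t_k:=\mathbb E\tau_k\asymp T/p^k$.

The functions of $N$ below are smooth off a set of codimension at least two, and their derivatives are square integrable. So the Gaussian Poincaré inequality and integration by parts apply. The former gives, for unit vectors $a$ and $b$,
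$$\operatorname{Var}\tau_k\lesssim\mathbb E\tau_{2k+1}\lesssim p^{-2k},\qquad\operatorname{Var}(a^\top Qb)\lesssim\mathbb E\|S^{-1}\|\lesssim1/p. \tag{C.1}$$

Put $D_k=N^\top S^{-k}N$, so that $D_1=I-Q$ and $\|D_k\|=\|S^{-1}\|^{k-1}$. Integration by parts in the left factor $N^\top$ gives
$$\mathbb ED_1=\Lambda\,\mathbb E[\tau_1Q-D_2],\qquad\mathbb ED_2=\Lambda\,\mathbb E[\tau_2Q-\tau_1D_2-2D_3].$$
By (C.1) we may replace $\tau_k$ by $t_k$. With errors in spectral norm, this yields
$$\mathbb EQ=(I+t_1\Lambda)^{-1}+O(p^{-1}),\qquad\mathbb ED_2=t_2\Lambda(I+t_1\Lambda)^{-2}+O(p^{-2}).$$

Let $\varphi(t)=\operatorname{tr}\{t\Lambda(I+t\Lambda)^{-1}\}$. The trace of the first equation gives $\varphi(t_1)=T+O(1)$, while $\varphi(1/\kappa)=T$. As $t\varphi'(t)\ge\varphi(t)/(1+Ct)$, we get $\kappa t_1\to1$.

The trace of the second equation gives $t_1=t_2\operatorname{tr}\{\Lambda(I+t_1\Lambda)^{-2}\}+O(1/p)$. Hence
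$$t_1^2/t_2=(1+o(1))\,\kappa\operatorname{tr}\{\Lambda(\Lambda+\kappa I)^{-2}\}=(1+o(1))\,T_{\rm eff}.$$
The three claims now follow from (C.1). ∎

### Step 2: Analysis of the weight

In the rest of this appendix, $W$ is the weight in (3.1), rescaled so that $\operatorname{tr}W=T$.

**Lemma C.2.** *We have $\|W\|\lesssim1$ w.h.p., $\operatorname{tr}W^2=(1+o_p(1))T^2/T_{\rm eff}$, and $F^\top WF\simeq F^\top V_\kappa F$.*

*Proof for $p>T$.* Rotate the time axis so that the last $T-K$ rows of $F$ vanish. The first $K$ rows of $\sqrt n\bar X$ are then $A=M_1+G_1$, where $M_1$ consists of the first $K$ rows of $\sqrt nF\bar\Gamma^\top$. The other rows form a matrix $N$ as in Lemma C.1, independent of $G_1$.

Put $W_0=(n\bar X\bar X^\top)^{-1}$. By Lemma A.1, $\|W_0\|\lesssim1/p$ w.h.p. By block inversion, the upper left block of $W_0$ is $(AQA^\top)^{-1}$, and $W_0-\operatorname{diag}(0,S^{-1})$ is positive semi-definite of rank $K$. So $\operatorname{tr}W_0^k=(1+o_p(1))\tau_k$ for $k=1,2$, and $W=(1+o_p(1))\kappa TW_0$. This gives the first two claims.

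For the third, Lemma C.1 and $\kappa T\asymp p$ give
$$M_1QM_1^\top\simeq\kappa M_1(\Lambda+\kappa I)^{-1}M_1^\top,\qquad G_1QG_1^\top=\operatorname{tr}(\Lambda Q)I+O_p(\sqrt p)\simeq\kappa TI .$$
The first relation uses that the row space of $M_1$ is non-random and has dimension at most $K$. For the same reason, uniformly in $x$,
$$|x^\top M_1QG_1^\top x|\le O_p(1)\|M_1^\top x\|\|x\|\le O_p(p^{-1/2})(\|M_1^\top x\|^2+p\|x\|^2).$$
Hence $AQA^\top\simeq\kappa T\{I+M_1(\Lambda+\kappa I)^{-1}M_1^\top/T\}$. Inverting gives the claim.

*Proof for $p<T$.* Here $W=T\bar\Pi/(T-p)$, so the first two claims are immediate.

For a suitable orthogonal matrix $O$, we have $\sqrt n\bar X\Lambda^{-1/2}O=(M_1+G_1,N)$. Here $(G_1,N)$ is standard Gaussian, $M_1$ is $T\times K$, and $M_1M_1^\top=nF\bar\Gamma^\top\Lambda^{-1}\bar\Gamma F^\top$. Let $Q$ project off the columns of $N$. It is uniformly distributed, has rank $T-p+K\ge\delta T$, and is independent of $G_1$.

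Let $U$ have $K$ orthonormal columns whose span contains that of $F$, and put $J=(U,G_1/\sqrt T)$. Then $J^\top J\simeq I$ and $J^\top QJ\simeq(1-p/T)I$. Uniformly over $x$ in the span of $U$,
$$x^\top\bar\Pi x=\min_a\|Q(x-M_1a-G_1a)\|^2=(1+o_p(1))\Big(1-\frac pT\Big)\min_a\big\{\|x-M_1a\|^2+T\|a\|^2\big\}.$$
The last minimum equals $x^\top(I+M_1M_1^\top/T)^{-1}x=x^\top V_\kappa x$. ∎

### Step 3: Analysis of the estimator

Apply an orthogonal transformation across units whose last row is constant. This turns the centred data into $n-1$ units of the same form, with Gaussian idiosyncratic terms that are independent of $W$. Sums of products of the new loadings equal the corresponding sums for the centred loadings.

Let $X,g,h,u,\varepsilon$ denote the stacked new series and put $\mathcal W=I_{n-1}\otimes W$. Let $\mathcal P$ project onto the columns of $\mathcal W^{1/2}X_{(-j)}$, and put $\mathcal A=\mathcal W^{1/2}(I-\mathcal P)\mathcal W^{1/2}$. By partitioned regression,
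$$\hat\beta_{{\rm CCE},j}-\beta_j=\frac{(g+u)^\top\mathcal A(h+\varepsilon)}{(g+u)^\top\mathcal A(g+u)}, \tag{C.2}$$
where $u$, $\varepsilon$ and $\mathcal A$ are independent.

Put $R=1+T/p$. As in Lemma 4.1, $F^\top V_\kappa F\preceq C(R/n)I$. This gives the order of $B$. By Lemma C.2, it also shows that the squared $\mathcal W$-norms of $g$, of $h$ and of the factor part of each $X_{(k)}$ are $O(R)$ w.h.p.

Since $\mathcal P$ has rank less than $p=o(m)$, we have $\operatorname{tr}\mathcal A=m(1+o_p(1))$ and $\operatorname{tr}\mathcal A^2=(1+o_p(1))nT^2/T_{\rm eff}$. The denominator of (C.2) is therefore $\sigma_u^2m(1+o_p(1))$.

In the numerator, $u^\top\mathcal Ah$ and $g^\top\mathcal A\varepsilon$ are $O_p(\sqrt R)=o_p(\sqrt m)$. Given $(u,\mathcal A)$, the term $u^\top\mathcal A\varepsilon$ is centred normal with variance
$$\sigma_\varepsilon^2\|\mathcal Au\|^2=(1+o_p(1))\,\sigma_\varepsilon^2\sigma_u^2\,nT^2/T_{\rm eff}.$$

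It remains to treat $g^\top\mathcal Ah$. As $\|W\|\lesssim1$ and $\operatorname{tr}W=T$, at least $cT$ eigenvalues of $W$ exceed $1/2$ w.h.p. Project each unit onto the corresponding eigenvectors, and apply Lemma A.1(ii) to the transposed stacked matrix, conditionally on $W$. This gives $X_{(-j)}^\top\mathcal WX_{(-j)}\succeq cmI$ w.h.p.

Also, $\mathbb E[(X_{(k)}^\top\mathcal Wh)^2\mid W]\lesssim R^2$ uniformly in $k$ w.h.p. Hence
$$\|\mathcal P\mathcal W^{1/2}h\|^2=O_p(pR^2/m)=O_p\big(R(p+T)/m\big)=o_p(R),$$
and likewise for $g$. With Lemma C.2, we conclude that
$$g^\top\mathcal Ah=g^\top\mathcal Wh+o_p(R)=\sigma_u^2mB+o_p(R).$$
Insert these results in (C.2) and note that $R/m\asymp1/(n\min\{p,T\})$. This proves Theorem 4.3. ∎

## Appendix D: Proof of Theorem 4.4

### Step 1: The upper bounds

The first $T_*$ periods again satisfy (G), with $\Omega$ replaced by its leading block. Conditions (M1), (M2) and (M4) hold, and (D) holds with $C_0=2$. Computed with $T_*$, the number $\alpha$ satisfies
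$$\alpha^2=(nT_*)^{-1/2}+(T_*/n)^{1/2}/q\to0 .$$
By Lemma 4.1, (M3) and (M5) hold and $R_h+R_g=o(\sqrt{nT_*})$. Theorem 4.2 now gives (a).

In (b), $T_*=T$ eventually. By (B.1)–(B.4), $\tilde b_j-\beta_j$ is asymptotically normal with variance
$$\frac{\sigma_\varepsilon^2}{\sigma_u^2n}\cdot\frac{\operatorname{tr}W^2}{(\operatorname{tr}W)^2}.$$

Rotate the time axis so that the last $T-K$ rows of $F$ vanish, and let $S$ be the corresponding block of $PP^\top$. It involves only the $Z_i$. The net argument in Lemma A.1 gives $\|S-\ell I\|=o_p(1)$, where $\ell=q^{-1}\sum_{k\ne j}\Lambda_{kk}$. For the augmented weight this uses $T=o(nq)$ and $\alpha\to0$. For the ridgeless weight it uses $T=o(q)$.

The matrix $W-\operatorname{diag}(0,S^{-1})$ has rank $K$ and bounded norm w.h.p. Hence $T\operatorname{tr}W^2/(\operatorname{tr}W)^2\to1$ in probability, which proves (b).

### Step 2: The lower bound

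Write $b=\beta_j$, $k=n(p+1)$ and $l=k+T$. Let $E_b$ be the $T\times k$ matrix whose columns are all the $X_{i(k')}$ and all the $Y_i-bX_{i(j)}$. In the submodel, these columns are i.i.d. $N(0,\Omega)$.

Draw $\Omega^{-1}=G_0G_0^\top$, where $G_0$ is a standard Gaussian $T\times T$ matrix. Integrating out $\Omega$ against this Wishart law gives the marginal density
$$f_b\propto\det(I+E_bE_b^\top)^{-l/2},$$
with a constant that does not depend on $b$. Its score is
$$\partial_b\log f_b=l\sum_iX_{i(j)}^\top(I+E_bE_b^\top)^{-1}(Y_i-bX_{i(j)}).$$

At the true $b$, we have $E_b=\Omega^{1/2}G$ with $G$ standard Gaussian and independent of $G_0$. Therefore
$$E_b^\top(I+E_bE_b^\top)^{-1}E_b=G^\top(GG^\top+G_0G_0^\top)^{-1}G .$$
This is the upper left $k\times k$ block of the projection $Q$ onto the row space of $(G,G_0)$. The matrix $Q$ is uniformly distributed among projections of rank $T$ in $\mathbb R^l$.

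The score is thus $l$ times a sum of $n$ off-diagonal entries of $Q$ with disjoint index pairs. By invariance under sign changes, these entries are centred and uncorrelated. Since $Q_{11}\sim{\rm Beta}(T/2,k/2)$ and $Q^2=Q$,
$$(l-1)\,\mathbb EQ_{12}^2=\mathbb E[Q_{11}-Q_{11}^2]=\frac{Tk}{l(l+2)} .$$
The Fisher information of $f_b$ is consequently
$$\frac{nTkl}{(l-1)(l+2)}\le\frac{nTk}{l}=\frac1{v_*}.$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error from below by the reciprocal of the sum of the model's and the prior's Fisher information. Take the prior density $a^{-1}\cos^2\{\pi b/(2a)\}$ on $[-a,a]$ with $a=L\sqrt{v_*}$. Its information is $\pi^2/a^2$. Every estimator thus has Bayes risk at least $v_*/(1+\pi^2/L^2)$.

Apply this to $\hat b$ clipped to $[-a,a]$. The squared error of the clipped estimator is at most $\min\{(\hat b-b)^2,4a^2\}$. As the supremum over $(b,\Omega)$ is at least the prior average, (c) follows. ∎
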